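# The Price of Conditioning in Matched Observational Studies with Continuous Treatments: Shortest Valid Intervals under a Known Generalized Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

In matched pairs with continuous treatments, inference for the sample average treatment effect usually conditions on the two doses in each pair. We determine how far the bias-corrected Neyman interval of Frazier, Heng and Zhou (2024) can be shortened. We assume that pairs are formed from covariates alone, and that the generalized propensity score is known and satisfies an overlap condition. Asymptotic coverage is required over fixed dose–response curves whose size and total variation obey a moment bound. Lengths are compared in probability at a homoskedastic Gaussian benchmark with known mean.

Among intervals with a uniform conditional guarantee, theirs is asymptotically shortest. When coverage is instead averaged over the doses, we find the exact lower bound for all confidence sets and construct an interval that attains it. Conditioning multiplies the optimal squared length by at least 2 in every such design, and the constant 2 is sharp. The factor lies between 2.54 and 2.63 under exact matching. It grows like $e^{\Delta^2}$ when the paired dose distributions are Gaussian and $\Delta$ standard deviations apart. We also give a closed-form interval whose unconditional coverage converges to the nominal level under heterogeneous effects, provided its variance does not degenerate.

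## 1 Introduction

Non-bipartite matching pairs individuals with similar covariates and compares their outcomes at different doses. A standard estimand is the effect ratio of Baiocchi et al. (2010), which extends the sample average treatment effect (SATE) to this setting. Zhang and Heng (2024) develop Neyman-type inference for general matched sets with doses. For inexact matching, Zhu et al. (2023) weight by inverse post-matching probabilities when treatment is binary. Frazier, Heng and Zhou (2024), henceforth FHZ, do so for continuous treatments. Using a variance estimator adapted from Fogarty (2018), FHZ prove asymptotic coverage when the generalized propensity score is known. These results leave open how short a valid interval can be.

### 1.1 Motivation: Four Intervals for Exactly Matched Pairs

Suppose the two members of each pair have the same dose distribution. Let $U$ and $V$ be the quantiles, in that distribution, of an individual's dose and the partner's dose, and let $s=\operatorname{sgn}(U-V)$. The Neyman estimator gives the individual's outcome the weight $2s$. It therefore treats doses at the 49th and 51st percentiles exactly as it treats doses at the 1st and 99th.

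Table 1 previews what other weights achieve for the same estimand. Its last column is proportional to the squared length of the interval, and hence to the sample size needed for a given precision.

**Table 1.** Intervals under exact matching. The length index is defined in Section 2.2.

| Property | Weight on the outcome | Length index |
|---|---|---|
| Shortest conditionally valid | $2s$ | $4$ |
| Shortest valid with unrestricted pair effects | $4(U-V)$ | $8/3$ |
| Asymptotically exact coverage | $s+2(U+V-1)$ | $5/3$ |
| Shortest valid | from Proposition 2 | between $1.525$ and $1.575$ |

### 1.2 Our Contributions

We allow inexact matching. In the setting of Section 2, we obtain the optimal asymptotic length both with and without conditioning on the matched doses (Theorem 2). The lower bounds cover all confidence sets, including those built from nonlinear estimators. We then prove a sharp universal inequality between the two optima (Theorem 3). We also show that conservative coverage can be avoided (Theorem 1), and that under exact matching a gain remains when each pair has its own unknown outcome level (Theorem 4).

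Several earlier ideas are related.

- Aronow, Green and Lee (2014) and Harshaw, Middleton and Sävje (2021) optimize variance bounds for a given estimator. We also optimize the estimator and prove a converse for all procedures.
- Robins (1988) and Sekhon and Shem-Tov (2021) show that an estimand depending on the assignment, the sample effect on the treated, can have an identified error variance. Theorem 1 obtains this property for the effect ratio by changing the estimator.
- Abadie and Imbens (2006) show that a fixed number of matches is inefficient for population effects of a binary treatment.
- Armstrong and Kolesár (2021) study optimal intervals conditional on binary treatments, under smoothness of the regression function.

To our knowledge, neither optimum in Theorem 2 has been derived before.

## 2 Review of Bias-Corrected Inference and Formulation of the Problem

### 2.1 Review of the Bias-Corrected Neyman Interval

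There are $N=2I$ individuals in $I$ pairs formed from covariates alone. Write $n'$ for the partner of $n$. The doses $Z_n$ are independent, with known densities $f_n=f(\cdot\mid\mathbf x_n)$ and distribution functions $F_n$. Within a pair, the two densities are positive on the same open interval and zero elsewhere. The potential outcome curves $Y_n(\cdot)$ are fixed, and we observe $Y_n=Y_n(Z_n)$. All of these objects may depend on $N$.

With $s_n=\operatorname{sgn}(Z_n-Z_{n'})$, the SATE of FHZ is
$$
\lambda=\frac{T}{\sum_n|Z_n-Z_{n'}|},\qquad T=\sum_{n=1}^N s_n\{Y_n(Z_n)-Y_n(Z_{n'})\}.
$$
The denominator is observed, so we work with confidence sets $\mathcal C$ for $T$.

Put $U_n=F_n(Z_n)$ and $V_n=F_n(Z_{n'})$. These are independent, $U_n$ is uniform, and $V_n$ has density $r_n$. Define
$$
r_n=(f_{n'}/f_n)\circ F_n^{-1},\qquad \kappa_n=\int_0^1r_n^2\ge1,\qquad R_n=r_n(U_n)\,r_{n'}(U_{n'}).
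$$
Exact matching gives $r_n\equiv1$.

Let $\mathcal Z$ be the collection of unordered dose pairs. Given $\mathcal Z$, the pairs are independent, and the observed assignment in pair $i=\{n,n'\}$ has probability $1/(1+R_n)$. The FHZ estimator of $T$ is $\sum_iW_i$, where
$$
W_i=s_n(1+R_n)(Y_n-Y_{n'}).
$$
Their variance estimator, with an intercept as the only regressor, is $I(I-1)^{-1}\sum_i(W_i-\overline W)^2$.

Fix $\alpha\in(0,1)$ and let $q=\Phi^{-1}(1-\alpha/2)$. From any estimator $\widehat T$ and variance estimator $\widehat S$, including those of FHZ, we form
$$
\widehat T\pm q\,\{\max(\widehat S,0)+N^{9/10}\}^{1/2}.\tag{1}
$$
The negligible term $N^{9/10}$ serves only to handle outcome sequences with degenerate variance.

### 2.2 Two Coverage Requirements and a Measure of Length

Let $\|Y_n\|$ be the supremum norm of the curve plus its total variation. Let $\mathcal Y_N(C)$ be the set of arrays of curves with $N^{-1}\sum_n\|Y_n\|^8\le C$. No relation between different individuals' curves is assumed.

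A procedure is **valid** if, for every $C$,
$$
\liminf_{N\to\infty}\ \inf_{\mathcal Y_N(C)}\mathbb P(T\in\mathcal C)\ge1-\alpha .
$$
The probability is over the doses only. Since $T$ depends on the doses, $\mathcal C$ is a prediction set in the sense of Robins (1988).

A procedure is **conditionally valid** if the same holds when the array in $\mathcal Y_N(C)$ may be chosen as a measurable function of $\mathcal Z$. This is implied by a guarantee for $\mathbb P(T\in\mathcal C\mid\mathcal Z)$ that is uniform over arrays and over dose configurations outside an event of vanishing probability. It formalizes the usual practice of fixing the potential outcomes and the matched doses together.

We compare lengths at the benchmark $\mathbb P_0$ under which $Y_n(z)=\sigma\epsilon_n$ for all $z$. Here $\sigma>0$, and the $\epsilon_n$ are independent standard normal variables, independent of the doses. The **length index** of a procedure is
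$$
\inf\Big\{\ell:\ \mathbb P_0\big(|\mathcal C|\le2q\sigma\sqrt{N\ell}\,\big)\to1\Big\},
$$
where $|\mathcal C|$ is Lebesgue measure. Our lower bounds allow $\sigma$ to be known, and our intervals do not use it.

**Remark 1.** Given prespecified working curves $\mu_n$, one may apply any procedure to $Y_n-\mu_n$ and add back the known contribution of the $\mu_n$ to $T$. The benchmark then becomes $Y_n(z)=\mu_n(z)+\sigma\epsilon_n$. Coverage requires only that the residual curves lie in $\mathcal Y_N(C)$, so the working model may be wrong.

## 3 Shorter Intervals and the Limits to Further Improvement

We use one overlap condition throughout.

**Condition 1 (Within-Pair Overlap).** The densities $r_n$, for all $n$ and $N$, lie in a fixed compact set $\mathcal R\subset L^8(0,1)$ of probability densities.

This holds under exact matching. It also holds for Gaussian doses with a common variance and bounded within-pair mean differences. Matching discrepancies need not vanish.

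Write $a(u)=2u-1$. When a single density $r$ is under discussion, $U$ is uniform, $V\sim r$ is independent of $U$, and $s$ denotes $\operatorname{sgn}(U-V)$, or $\operatorname{sgn}(u-v)$ inside an integral.

### 3.1 Part One: A Family of Valid Intervals

Call functions $A(u,v)$ and $\omega(u)$ **feasible for $r$** if $|A(u,v)|\le3\{1+r(u)\}$, $|\omega(u)|\le6\{1+r(u)\}^2$, and
$$
\int_0^1A(u,v)r(v)\,dv=r(u)a(u),\tag{2}
$$
$$
\mathbb E\{A(U,V)y(U)+s\,y(V)\}^2\le\int_0^1\omega y^2\quad\text{for all bounded measurable }y.\tag{3}
$$
Equation (2) removes the bias. Inequality (3) bounds an individual's squared error by an estimable quantity.

Suppose $(A_n,\omega_n)$ is feasible for $r_n$, and abbreviate $A_n(U_n,V_n)$ to $A_n$. Put $c_n(u)=\int sA_n(u,v)r_n(v)\,dv$. Divide the dose range into $k=\lceil\sqrt N\rceil$ intervals of equal probability under $F_{n'}$. Set $B_n=k$ if $Z_n$ and $Z_{n'}$ fall in the same interval, and $B_n=0$ otherwise. Define
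$$
\widehat T=\sum_n(s_n+A_n)Y_n,\qquad
\widehat S=\sum_n\Big[\omega_n(U_n)Y_n^2+\{A_nA_{n'}-R_n-2c_n(U_n)B_n\}Y_nY_{n'}\Big].\tag{4}
$$
All proofs are in Appendix A.

**Proposition 1.** *Under Condition 1, $\mathbb E(\widehat T-T)=0$ for every array in $\mathcal Y_N(C)$, and the interval given by (1) and (4) is valid. Under $\mathbb P_0$, $\widehat S=\sigma^2\sum_n\int\omega_n+o_P(N)$.*

Conservativeness comes from the product $y(U)y(V)$ in (3), which involves two potential outcomes of one individual. The following choice makes its contribution vanish for every curve.

**Theorem 1.** *Assume Condition 1, and take*
$$
A_n(u,v)=r_n(u)\{a(u)+a(v)-\mathbb Ea(V_n)\},\qquad
\omega_n=r_n+r_n^2\{a^2+\operatorname{Var}a(V_n)\}.
$$
*These functions are feasible, with equality in (3). For every sequence of arrays in $\mathcal Y_N(C)$ with $\liminf\operatorname{Var}(\widehat T-T)/N>0$, the resulting interval satisfies $\mathbb P(T\in\mathcal C)\to1-\alpha$. Under exact matching its length index is $5/3$.*

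### 3.2 Part Two: Matching Lower Bounds

The data do not identify the correlation between an individual's outcomes at two doses, so a valid interval must allow for every correlation kernel.

Let $\mathcal K$ be the closure in $L^2((0,1)^2)$ of the kernels $\rho(u,v)=\langle\phi(u),\phi(v)\rangle$, where $\phi$ is a measurable map into the unit sphere of some Euclidean space. Define
$$
b_{r,\rho}(u)=r(u)a(u)+\int s\rho(u,v)r(v)\,dv,
$$
$$
J_r(\rho)=1-\mathbb E\rho(U,V)^2+\int b_{r,\rho}^2,\qquad \Lambda(r)=\sup_{\rho\in\mathcal K}J_r(\rho).\tag{5}
$$
The term $1-\mathbb E\rho^2$ is the counterfactual noise that remains after the outcome is observed. The last term is the cost of learning the mean curve.

**Proposition 2.** *For every density $r\in L^2(0,1)$, the supremum in (5) is attained at some $\rho^*$. For $A(u,v)=b_{r,\rho^*}(u)-s\rho^*(u,v)$, there is an $\omega$ such that $(A,\omega)$ is feasible and $\int\omega=\Lambda(r)$.*

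**Condition 2 (Convergence of Design Averages).** The following limits exist:
$$
\Lambda_{\rm c}=\lim N^{-1}\sum_n(3+\kappa_n\kappa_{n'}),\qquad \Lambda_{\rm u}=\lim N^{-1}\sum_n\Lambda(r_n).
$$

**Theorem 2.** *Assume Conditions 1 and 2.*

*(a) The smallest length index of any conditionally valid procedure is $\Lambda_{\rm c}$. The FHZ interval, in the form (1), attains it.*

*(b) The smallest length index of any valid procedure is $\Lambda_{\rm u}$. The interval built from Propositions 1 and 2 attains it.*

Thus no change of estimator or variance estimator shortens the FHZ interval at the benchmark while keeping its conditional guarantee. The ratio $\Lambda_{\rm c}/\Lambda_{\rm u}$ is the exact cost of that guarantee.

## 4 The Size of the Improvement

### 4.1 A Universal Bound and Two Examples

**Theorem 3.** *Assume Conditions 1 and 2.*

*(a) Every design satisfies $\Lambda_{\rm c}\ge2\Lambda_{\rm u}$. The constant 2 cannot be increased.*

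*(b) If $N^{-1}\sum_n(\kappa_n-1)\to0$, as under exact matching, then $\Lambda_{\rm c}=4$ and*
$$
1.525<\Lambda_{\rm u}=\Lambda(1)\le85/54<1.575 .
$$

*(c) Suppose that in each pair the doses are Gaussian with equal variances and means $\Delta$ standard deviations apart. With $X$ standard normal,*
$$
\Lambda_{\rm c}=3+e^{2\Delta^2},\qquad 1+e^{\Delta^2}\,\mathbb E\{2\Phi(X+2\Delta)-1\}^2\le\Lambda_{\rm u}\le2+e^{\Delta^2}.
$$
*In particular, $\Lambda_{\rm c}/\Lambda_{\rm u}\sim e^{\Delta^2}$ as $\Delta\to\infty$.*

Under exact matching, the Neyman interval can therefore be shortened at the benchmark by 37%, but not by 39%. The closed-form interval of Theorem 1 is within 5% of the optimal length. Constant effects are not least favorable here: they correspond to $\rho\equiv1$, which gives only $J_1(\rho)=4/3$.

Part (c) shows that conditioning squares the penalty for poor overlap. The FHZ weight contains a density ratio for each member of the pair, whereas (2) needs only one.

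### 4.2 Unknown Pair Effects

The Neyman estimator cancels any outcome level shared within a pair. The estimators above generally do not, so it is natural to ask how much of the gain survives when those levels are unknown.

Let $\mathbb P_\tau$ be the benchmark $Y_n(z)=\sigma(\tau\zeta_i+\epsilon_n)$ for $n$ in pair $i$, where the $\zeta_i$ are further independent standard normal variables. Define the length index under $\mathbb P_\tau$ as before.

**Theorem 4.** *Assume exact matching. For every valid procedure, the supremum over $\tau\ge0$ of its length index under $\mathbb P_\tau$ is at least $8/3$. There is a valid interval centered at*
$$
\widehat T=4\sum_{\text{pairs }\{n,n'\}}(U_n-U_{n'})(Y_n-Y_{n'})
$$
*whose length index is $8/3$ for every $\tau$.*

## 5 Conclusion and Discussion

At the Gaussian benchmark, the bias-corrected Neyman interval is optimal for the guarantee it offers. An investigator who accepts coverage averaged over the doses can at least halve its squared length, while keeping the same pairs, the same estimand and fixed potential outcomes.

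The results have four limits.

1. The shorter intervals use the generalized propensity score even under exact matching. We have not analyzed the effect of estimating it.
2. We do not cover pairs chosen using the doses, as they are under the FHZ caliper. Such matching can itself change the assignment distribution (Pimentel and Yu, 2024).
3. Optimality concerns length in probability at a homoskedastic benchmark. Expected length at a single distribution is a different criterion (Pratt, 1961).
4. The constant $\Lambda(1)$ is characterized by (5) and bounded above and below, but we have no closed form for it.

## Appendix A: Proofs

We repeatedly use
$$
\mathbb E\{s\,y(V)\}=-\int ray,\tag{6}
$$
which follows from $\mathbb E\operatorname{sgn}(U-v)=-a(v)$.

### A.1 Coverage

**Lemma 1.** *Let $E_1,\dots,E_I$ be independent and centered, with $\sum_i\mathbb EE_i^4=O(N)$. Suppose $\widehat T-T=\sum_iE_i$ has variance $\nu$ and $\widehat S\ge\nu-O_P(N^{7/8})$. Then (1) has asymptotic coverage at least $1-\alpha$. If also $\widehat S=\nu+O_P(N^{7/8})$ and $\liminf\nu/N>0$, the coverage tends to $1-\alpha$.*

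*Proof.* Pass to a subsequence along which $\nu/N^{9/10}$ converges in $[0,\infty]$. If the limit is zero, Chebyshev's inequality shows that the coverage tends to one. Otherwise $\nu^{-2}\sum_i\mathbb EE_i^4\to0$, so Lyapunov's theorem applies, and $\widehat S/\nu\ge1-o_P(1)$. Under the additional assumptions, the quantity in braces in (1) is $\nu\{1+o_P(1)\}$. ∎

**Proof of Proposition 1.** Take any sequence of arrays in $\mathcal Y_N(C)$. We have $\widehat T-T=\sum_ne_n$, where
$$
e_n=A_nY_n(Z_n)+s_nY_n(Z_{n'}).
$$
Applying (2) and (6) to $y=Y_n\circ F_n^{-1}$ gives $\mathbb Ee_n=0$. Condition 1 gives $\mathbb Ee_n^4=O(\|Y_n\|^4)$. The pairs are independent, so
$$
\nu=\sum_n(\mathbb Ee_n^2+\mathbb Ee_ne_{n'}).
$$

By (3), $\mathbb Ee_n^2\le\mathbb E\{\omega_n(U_n)Y_n^2\}$. For the cross terms, $s_{n'}=-s_n$ gives
$$
\sum_ne_ne_{n'}=\sum_n\big\{A_nA_{n'}Y_nY_{n'}-Y_n(Z_{n'})Y_{n'}(Z_n)-2s_nA_nY_nY_{n'}(Z_n)\big\}.
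$$
The first term is observed. For the second, exchanging the integration variables gives
$$
\mathbb E\{Y_n(Z_{n'})Y_{n'}(Z_n)\}=\mathbb E(R_nY_nY_{n'}).
$$
For the third, conditioning on $Z_n$ replaces $s_nA_n$ by $c_n(U_n)$.

It remains to compare $Y_{n'}(Z_n)$ with $\mathbb E(B_nY_{n'}\mid Z_n)$. The latter is an average of the curve $Y_{n'}(\cdot)$ over the interval containing $Z_n$. The two differ by at most the oscillation of the curve on that interval, and the $k$ oscillations sum to at most $\|Y_{n'}\|$. The probability that $Z_n$ lies in interval $j$ is
$$
\int_{(j-1)/k}^{j/k}r_{n'}\le(\kappa_{n'}/k)^{1/2}.
$$
The mean squared difference is therefore at most $(\kappa_{n'}/k)^{1/2}\|Y_{n'}\|^2$. Since $|c_n|\le3(1+r_n)$, Cauchy–Schwarz yields
$$
\mathbb E\{c_n(U_n)B_nY_nY_{n'}\}-\mathbb E\{s_nA_nY_nY_{n'}(Z_n)\}=O(k^{-1/4}\|Y_n\|\,\|Y_{n'}\|).
$$
Hence $\mathbb E\widehat S\ge\nu-O(N^{7/8})$. When (3) is an equality, $\mathbb E\widehat S=\nu+O(N^{7/8})$.

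Next, $\mathbb E(B_n^2\mid Z_n)=k$, and $U_n$ and $U_{n'}$ are independent. Each pair's contribution to $\widehat S$ thus has second moment $O\{k(\|Y_n\|^4+\|Y_{n'}\|^4)\}$. It follows that $\operatorname{Var}\widehat S=O(N^{3/2})$. Lemma 1 applies, and validity follows because the sequence of arrays was arbitrary.

Under $\mathbb P_0$ the same variance bound holds, and $\mathbb E\widehat S=\sigma^2\sum_n\int\omega_n$. ∎

**Proof of Theorem 1.** Equation (2) and the size bounds are immediate. The cross term in (3) is
$$
2\iint\operatorname{sgn}(u-v)\,r(u)r(v)\{a(u)+a(v)-\mathbb Ea(V)\}\,y(u)y(v)\,du\,dv .
$$
It is zero because the integrand is antisymmetric. The two squared terms sum to $\int\omega y^2$. The preceding proof then gives $\widehat S=\nu+O_P(N^{7/8})$, and Lemma 1 gives exact coverage. For $r\equiv1$, $\int\omega=1+1/3+1/3$. ∎

### A.2 Proof of Proposition 2

For $A$ satisfying (2) with $\mathbb EA^2<\infty$, let $\Psi(A,\rho)=\mathbb E(A^2+2As\rho+1)$. Since $\mathbb E(A+s\rho\mid U)=b_{r,\rho}(U)$, Jensen's inequality gives
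$$
\Psi(A,\rho)=\mathbb E(A+s\rho)^2+1-\mathbb E\rho^2\ge J_r(\rho),\tag{7}
$$
with equality at $A=b_{r,\rho}-s\rho$. Thus $J_r$ is a minimum of affine functions, and so is concave.

Because $|\rho|\le1$, Cauchy–Schwarz shows that $b_{r,\rho}$ and $J_r(\rho)$ are Lipschitz in $(r,\rho)$, in the $L^2$ norms, whenever $\|r\|_2$ is bounded. The same then holds for $\Lambda(r)$.

The set $\mathcal K$ is closed and bounded. It is convex, as one sees by taking direct sums of the maps $\phi$. Hence it is weakly compact. A continuous concave function is weakly upper semicontinuous, so a maximizer $\rho^*$ exists.

Let $y$ be bounded. For small $t\ge0$, the kernel
$$
\rho_t(u,v)=\sqrt{1-ty(u)^2}\sqrt{1-ty(v)^2}\,\rho^*(u,v)+t\,y(u)y(v)
$$
lies in $\mathcal K$. To see this, replace $\phi$ by $(\sqrt{1-ty^2}\,\phi,\sqrt t\,y)$ and pass to the closure. Uniformly in $(u,v)$,
$$
\rho_t=\rho^*+t\delta+O(t^2),\qquad \delta(u,v)=y(u)y(v)-\tfrac12\rho^*(u,v)\{y(u)^2+y(v)^2\}.
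$$
With $A=b_{r,\rho^*}-s\rho^*$, the derivative of $J_r(\rho_t)$ at zero is
$$
2\mathbb E\{b_{r,\rho^*}(U)s\delta\}-2\mathbb E(\rho^*\delta)=2\mathbb E(As\delta).
$$
It cannot be positive, so
$$
2\mathbb E\{As\,y(U)y(V)\}\le\mathbb E\big[As\rho^*\{y(U)^2+y(V)^2\}\big].
$$
This is a continuous form of the familiar dual certificate for optimization over correlation matrices. It proves (3) with
$$
\omega(u)=\int(A^2+As\rho^*)(u,v)\,r(v)\,dv+r(u)\int(1+As\rho^*)(w,u)\,dw .
$$
Moreover, $\int\omega=\Psi(A,\rho^*)=\Lambda(r)$. Finally, $|A|\le r+2$ and $|\omega|\le(r+2)^2+(r+2)+4r\le6(1+r)^2$. ∎

### A.3 Proof of Theorem 2

We may take $\sigma=1$. The lower bounds combine the classical device of a diffuse prior on a local alternative with a choice of the unidentified correlation. Consider random curves
$$
Y_n(z)=\xi_n(z)+hg_n(z)/\sqrt N,\qquad h\sim N(0,H^2),\tag{8}
$$
with the following properties.

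- The array $\xi$ is centered Gaussian, $\sup_{n,N}\mathbb E\|\xi_n\|^8<\infty$, and $\xi$, $h$ and the doses are independent.
- Given the doses, the vector $(\xi_n(Z_n))_n$ has a nonrandom covariance matrix $\Sigma$ with all eigenvalues at least one.
- The curves $g_n$ satisfy $\|g_n\|\le c$ for a constant $c$. They are nonrandom, except that they may depend on $\mathcal Z$ when the procedure is conditionally valid.

Given the doses, $T$ and the observed outcomes are jointly Gaussian. Let $\nu_N$ be the variance of $T$ given all observed data.

**Lemma 2.** *Suppose a valid or conditionally valid procedure satisfies $|\mathcal C|\le2q\sqrt{N\ell}$ with probability tending to one when $h=0$. If $\mathbb P(\nu_N\ge N\ell_0)\to1$ for some $\ell_0>0$, then $\ell\ge\ell_0$.*

*Proof.* For fixed $h$, the likelihood ratio of the observed data against $h=0$ has second moment at most $e^{h^2c^2}$. By Cauchy–Schwarz, the length bound holds with probability tending to one for each $h$. By dominated convergence, it does so under (8). The conditional law of $T$ is Gaussian, so the upper limit of the coverage under (8) is at most $2\Phi(q\sqrt{\ell/\ell_0})-1$.

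The event $N^{-1}\sum_n(\|\xi_n\|+c|h|)^8\le C$ is independent of the doses and has probability $1-O(1/C)$. On it, the array lies in $\mathcal Y_N(C)$. Conditioning on $(\xi,h)$ and then letting $C\to\infty$ shows that the lower limit of the coverage is at least $1-\alpha$. Hence $\ell\ge\ell_0$. ∎

Now suppose the $\xi_n$ are independent, with unit variance at every dose. At $h=0$, the observed data then have the same law as under $\mathbb P_0$. Write $g_n^0=g_n(Z_n)$ and $g_n^1=g_n(Z_{n'})$. Let $\rho_n$ be the correlation of $\xi_n(Z_n)$ and $\xi_n(Z_{n'})$ given the doses.

Given $h$ and the data, $T$ has variance $\sum_n(1-\rho_n^2)$. Its mean is affine in $h$, with slope $N^{-1/2}\sum_ns_n(\rho_ng_n^0-g_n^1)$. The posterior precision of $h$ is $H^{-2}+N^{-1}\sum_n(g_n^0)^2$. Therefore
$$
\frac{\nu_N}{N}=\frac1N\sum_n(1-\rho_n^2)+\frac{\{N^{-1}\sum_ns_n(\rho_ng_n^0-g_n^1)\}^2}{H^{-2}+N^{-1}\sum_n(g_n^0)^2}.
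$$
Since $m^2/p\ge2m-p$ for $p>0$,
$$
\frac{\nu_N}{N}\ge\frac1N\sum_nL_n-H^{-2},\qquad L_n=1-\rho_n^2+2s_n(\rho_ng_n^0-g_n^1)-(g_n^0)^2.\tag{9}
$$
In both applications below, the $L_n$ are uniformly bounded and independent across pairs. Their average thus differs from its mean by $o_P(1)$.

**Part (b).** Fix $\varepsilon>0$. Kernels generated by step maps $\phi$ are dense in $\mathcal K$, and step functions are dense in $L^2$. By compactness of $\mathcal R$ and the Lipschitz property in A.2, there is a finite list of step maps $\phi$, with kernels $\rho$, and step functions $g$, such that each $r\in\mathcal R$ has an entry satisfying
$$
J_r(\rho)\ge\Lambda(r)-\varepsilon,\qquad\|g-b_{r,\rho}\|_2^2\le\varepsilon .
$$
Using the entry for $r_n$, set $g_n=g\circ F_n$ and $\xi_n(z)=\langle\phi(F_n(z)),\mathbf G_n\rangle$, where the $\mathbf G_n$ are independent standard Gaussian vectors. Because the list is finite, the requirements on (8) hold. By (6),
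$$
\mathbb EL_n=1-\mathbb E\rho^2+2\int gb_{r_n,\rho}-\int g^2=J_{r_n}(\rho)-\|g-b_{r_n,\rho}\|_2^2\ge\Lambda(r_n)-2\varepsilon .
$$
Apply Lemma 2 and (9), then let $\varepsilon\to0$ and $H\to\infty$. Every valid procedure has length index at least $\Lambda_{\rm u}$. Propositions 1 and 2 give attainment.

**Part (a), lower bound.** Take $\xi_n\equiv\epsilon_n$, so that $\rho_n=1$. Let $p_n$ be the probability, given $\mathcal Z$, that $n$ receives the higher dose. Fix $M>0$. Let $g_n$ equal $\min(M,1/p_n)$ above the midpoint of the pair's doses, and $-\min(M,1/p_{n'})$ elsewhere. Then $g_n$ is a function of $\mathcal Z$ and $\|g_n\|\le3M$.

With $m_n=\min(M,1+R_n)$, we have $|g_n^0|=m_n$ and
$$
s_n(g_n^0-g_n^1)=\min(M,1/p_n)+\min(M,1/p_{n'})=\mathbb E\{(1+R_n)m_n\mid\mathcal Z\}.
$$
Also $\mathbb ER_n=1$, $\mathbb ER_n^2=\kappa_n\kappa_{n'}$, and $\mathbb ER_n^8$ is uniformly bounded. Thus, uniformly in $n$,
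$$
\mathbb EL_n=\mathbb E(1+R_n)^2-\mathbb E(1+R_n-M)_+^2=3+\kappa_n\kappa_{n'}-O(M^{-2}).
$$
Apply Lemma 2 and (9), then let $M,H\to\infty$.

**Part (a), attainment.** Let the array in $\mathcal Y_N(C)$ depend on $\mathcal Z$. Given $\mathcal Z$, the $W_i$ are independent. Their conditional means $w_i$ sum to $T$, because each assignment is weighted by its inverse probability. Since $|W_i|\le(1+R_n)(\|Y_n\|+\|Y_{n'}\|)$, Cauchy–Schwarz and the eighth-moment bounds give
$$
\sum_i\mathbb E(W_i^4\mid\mathcal Z)=O_P(N).
$$

Consider any sequence of configurations and arrays for which this sum is at most $MN$. Conditionally, Chebyshev's inequality gives
$$
\sum_i(W_i-\overline W)^2=\sum_i\operatorname{Var}(W_i\mid\mathcal Z)+\sum_i(w_i-\overline w)^2+O_P(\sqrt N).
$$
Lemma 1 applies along every such sequence, and hence uniformly over them. Letting $M\to\infty$ proves conditional validity.

Under $\mathbb P_0$, the $W_i$ are independent and centered, with variances $2\sigma^2(3+\kappa_n\kappa_{n'})$ and bounded fourth moments. The length index is therefore $\Lambda_{\rm c}$. ∎

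### A.4 Proof of Theorem 3

**Lemma 3.** *For bounded measurable $y$,*
$$
\iint(4|u-v|-1)y(u)y(v)\le\int a^2y^2,\qquad \iint(3|u-v|-1)y(u)y(v)\le\int d_0y^2,
$$
*where $d_0(u)=3\operatorname{dist}(u,[1/3,2/3])^2$, so that $\int d_0=2/27$.*

*Proof.* Let $K$ denote either kernel and also its bilinear form. Take $\psi\equiv1$ in the first case, and let $\psi$ be the indicator of $(0,1)\setminus[1/3,2/3]$ in the second. Direct integration shows that $d(u)=\int K(u,v)\psi(v)\,dv$ equals $a^2$ and $d_0$, respectively. In both cases $K(\psi,\psi)=\int d>0$.

If $\int y=0$, then $\iint|u-v|y(u)y(v)=-2\int_0^1(\int_0^ty)^2dt$, so $K(y,y)\le0$. For general $y$, the quadratic $c\mapsto K(y-c\psi,y-c\psi)$ is therefore nonpositive at $c=\int y/\int\psi$. Its minimum is then nonpositive, which gives
$$
K(y,y)\le\frac{K(y,\psi)^2}{K(\psi,\psi)}=\frac{\{\int d(u)y(u)\,du\}^2}{\int d(u)\,du}\le\int d(u)y(u)^2\,du .\qquad∎
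$$

**Part (a).** Fix a pair, with densities $r,r'$ and constants $\kappa\le\kappa'$. It suffices to prove
$$
\Lambda(r)+\Lambda(r')\le3+\kappa\kappa'.\tag{10}
$$
Let $G$ be the distribution function of $r$, and let $\widetilde V$ be an independent copy of $V$. Put
$$
\gamma=\mathbb E|a(V)-a(\widetilde V)|=4\int_0^1G(1-G)\,du\le1,
$$
and define $\gamma'$ from $r'$ in the same way.

For $t\in[0,1]$, the function $A_t(u,v)=r(u)[a(u)+t\{a(v)-\mathbb Ea(V)\}]$ satisfies (2). We have
$$
\mathbb EA_t^2=\int r^2a^2+t^2\kappa\operatorname{Var}a(V),
$$
and $\operatorname{Var}a(V)\le\gamma$ because $|a(V)-a(\widetilde V)|\le2$. Symmetrizing in $(u,v)$ gives
$$
2\mathbb E(A_ts\rho)=(1-t)\iint r(u)r(v)|a(u)-a(v)|\rho(u,v)\le(1-t)\gamma .
$$
Taking $t=1/(2\kappa)$ in (7) yields
$$
\Lambda(r)\le1+\int r^2a^2+\gamma-\frac{\gamma}{4\kappa}.\tag{11}
$$
The corresponding bound holds for $r'$.

The distribution function of $r'$ is $G^{-1}$, so $\gamma'=4\int u(1-u)r(u)\,du$. Using $a^2=1-4u(1-u)$ and $r^2\ge2r-1$, we obtain
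$$
\int r^2a^2\le\kappa-2\gamma'+\tfrac23,\qquad\text{and likewise}\qquad\int r'^2a^2\le\kappa'-2\gamma+\tfrac23 .
$$
Let $\eta(u)=G(u)-u$. Expansion and integration by parts give
$$
\gamma=\tfrac23-4\int\eta a-4\int\eta^2,\qquad\gamma'=\tfrac23+4\int\eta a .
$$
Add the two versions of (11) and drop the term $-\gamma'/(4\kappa')$. This gives
$$
\Lambda(r)+\Lambda(r')\le2+\kappa+\kappa'+4\int\eta^2-\frac{\gamma}{4\kappa}.
$$

Put $x=\kappa-1=\int(r-1)^2$. Since $\eta(0)=\eta(1)=0$, Wirtinger's inequality gives $4\int\eta^2\le4x/\pi^2\le x/2$. Also $3+\kappa\kappa'\ge2+\kappa+\kappa'+x^2$. Thus (10) follows once we show
$$
x/2-x^2\le\gamma/(4\kappa).
$$
This is immediate if $x\ge1/2$. Otherwise $\kappa<3/2$, and Cauchy–Schwarz gives
$$
\frac\pi8=\int\sqrt{G(1-G)}\;r\,du\le\sqrt{\kappa\gamma/4}.
$$
Hence
$$
\frac{\gamma}{4\kappa}\ge\frac{\pi^2}{64\kappa^2}>\frac{\pi^2}{144}>\frac1{16}\ge\frac x2-x^2,
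$$
which proves (10).

For sharpness, let every pair have one uniform dose on $(0,1)$ and one dose with density
$$
r(u)=1-\varepsilon+(\varepsilon/\delta)\mathbf 1\{u>1-\delta\}.
$$
Write $\kappa=\int r^2$. The partner's constant is $\int1/r\le1/(1-\varepsilon)$, so $\Lambda_{\rm c}\le3+\kappa/(1-\varepsilon)$.

Every kernel $\psi(u)\psi(v)$ with $|\psi|\le1$ lies in $\mathcal K$. Indeed, take $\phi(u)=(\psi(u),\sqrt{1-\psi(u)^2}\,\mathbf e_{\lceil mu\rceil})$ with orthonormal $\mathbf e_j$, and let $m\to\infty$. In particular $0\in\mathcal K$, so
$$
\Lambda(r)\ge1+\int r^2a^2.\tag{12}
$$
As $\delta\to0$, we have $\kappa\to\infty$ and $\int r^2a^2\sim\kappa$. Since $\Lambda_{\rm u}\ge\Lambda(r)/2$, the upper limit of $\Lambda_{\rm c}/\Lambda_{\rm u}$ is at most $2/(1-\varepsilon)$. Now let $\varepsilon\to0$.

**Part (b).** We have $\|r_n-1\|_2^2=\kappa_n-1$, the $\kappa_n$ are bounded, and $\Lambda$ is Lipschitz. Hence $\Lambda_{\rm c}=4$ and $\Lambda_{\rm u}=\Lambda(1)$.

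For the lower bound, write $x=2u-1$, and take $\rho(u,v)=\psi(u)\psi(v)$ with $\psi=(3+2x^2)/5$. Then $\int\psi^2=0.552$ and $b_{1,\rho}=(102x+24x^3+4x^5)/75$. Therefore
$$
J_1(\rho)=1-0.552^2+\frac1{5625}\Big(\frac{10404}3+\frac{4896}5+\frac{1392}7+\frac{192}9+\frac{16}{11}\Big)>1.525 .
$$

For the upper bound, $A=\frac32a(u)-\frac12s$ satisfies (2) and has $\mathbb EA^2=1/2$. Symmetrization gives
$$
2\mathbb E(As\rho)=\iint(3|u-v|-1)\rho(u,v).
$$
Apply Lemma 3 to each coordinate of $\phi$, sum, and pass to the closure. This bounds the last integral by $2/27$. By (7), $\Lambda(1)\le3/2+2/27=85/54$.

**Part (c).** Here $r(\Phi(x))=\exp(\pm\Delta x-\Delta^2/2)$. Completing the square gives $\kappa=e^{\Delta^2}$ and
$$
\int r^2a^2=e^{\Delta^2}\,\mathbb E\{2\Phi(X+2\Delta)-1\}^2
$$
for both members of a pair. The stated bounds follow from (11) and (12). The expectation tends to one as $\Delta\to\infty$. ∎

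### A.5 Proof of Theorem 4

For the lower bound, take $\sigma=1$ and use (8) with $\xi_n\equiv\tau\zeta_i+\epsilon_n$ and $g_n=a\circ F_n$. Then
$$
T=hN^{-1/2}\sum_n|a(U_n)-a(V_n)|,
$$
and each summand has mean $2/3$. Each $2\times2$ block of $\Sigma$ has eigenvalues $1$ and $1+2\tau^2$, and $\mathbb Ea(U)^2=1/3$. The posterior precision of $h$ therefore converges in probability to $H^{-2}+\frac16\{1+(1+2\tau^2)^{-1}\}$. Consequently,
$$
\frac{\nu_N}N\ \xrightarrow{\ P\ }\ \frac{4/9}{H^{-2}+\frac16\{1+(1+2\tau^2)^{-1}\}} .
$$
Apply Lemma 2 and let $H,\tau\to\infty$ to obtain $8/3$.

For attainment, take $A=4(u-v)-s$. It satisfies (2) and gives the stated estimator. Since $sA=4|u-v|-1$, Lemma 3 gives (3) with $\omega(u)=1+\int A^2dv+2a(u)^2$. The size bounds hold, so the interval is valid by Proposition 1.

Direct integration gives $\mathbb EA^2=1$, $\int\omega=8/3$ and $\mathbb E\{c_n(U_n)B_n\}=\mathbb E(sA)=1/3$. Also $A_{n'}=-A_n$ and $R_n=1$. Under $\mathbb P_\tau$, therefore,
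$$
\frac{\mathbb E\widehat S}{N\sigma^2}=\frac83(1+\tau^2)+\Big(-1-1-\frac23\Big)\tau^2=\frac83 .
$$
As in A.1, $\operatorname{Var}\widehat S=O(N^{3/2})$. The length index is thus $8/3$. ∎

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42, 850–871.

Baiocchi, M., Small, D. S., Lorch, S. and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. *Journal of the American Statistical Association* 105, 1285–1296.

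Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. *Journal of the Royal Statistical Society, Series B* 80, 1035–1056.

Frazier, A., Heng, S. and Zhou, W. (2024). Bias mitigation in matched observational studies with continuous treatments: Calipered non-bipartite matching and bias-corrected estimation and inference. arXiv:2409.11701.

Harshaw, C., Middleton, J. A. and Sävje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

Pimentel, S. D. and Yu, R. (2024). Re-evaluating the impact of hormone replacement therapy on heart disease using match-adaptive randomization inference. arXiv:2403.01330.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Robins, J. M. (1988). Confidence intervals for causal parameters. *Statistics in Medicine* 7, 773–785.

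Sekhon, J. S. and Shem-Tov, Y. (2021). Inference on a new class of sample average treatment effects. *Journal of the American Statistical Association* 116. arXiv:1708.02140.

Zhang, J. and Heng, S. (2024). Bridging the gap between design and analysis: Randomization inference and sensitivity analysis for matched observational studies with treatment doses. arXiv:2409.12848.

Zhu, J., Zhang, J., Guo, Z. and Heng, S. (2023). Randomization-based inference for average treatment effects in inexactly matched observational studies. arXiv:2308.02005.
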